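# A Termination Dichotomy for Complete Execution Models of Range-Restricted Constraint Handling Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The persistent-constraint semantics $\omega_!$ of Betz, Raiser and Frühwirth is sound and complete for the abstract semantics of Constraint Handling Rules, but it diverges on some programs that terminate with a token store. We determine how far this can be remedied for range-restricted programs over finite terms, with equality as the only built-in relation. Programs are grouped by their *skeleton*, which records which constraint symbols each rule keeps, removes and may add. For every skeleton, one of two cases holds. Either $\omega_!$ terminates on all its programs that terminate with a token store on every goal, or one of these programs has no effective execution model at all that is sound, complete and terminating. A graph condition, decidable in polynomial time, tells the cases apart. The second case arises even when constraints are removed only by single-headed simplification rules.

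**Keywords:** Constraint Handling Rules, Persistent Constraints, Termination, Completeness, Dichotomy

## 1 Introduction

In the abstract semantics $\omega_e$ of Constraint Handling Rules (CHR) (Frühwirth 2009; Raiser et al. 2009), an applicable propagation rule can be repeated forever. The usual remedy is a token store, which allows one application per combination of constraints (Abdennadher 1997). The resulting semantics $\omega_t$ (Duck et al. 2004) is incomplete: it may miss constraints that $\omega_e$ derives.

Betz et al. (2010a) found a remedy that preserves completeness for range-restricted programs. Their semantics $\omega_!$ stores the results of propagation as *persistent* constraints, which can be used any number of times. They also observed a drawback: some programs terminate under $\omega_t$ and diverge under $\omega_!$.

**Example 1.1.** Consider the program
$$a \Longrightarrow b \qquad\qquad b,\ c(X) \Leftrightarrow c(s(X)).$$
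Under $\omega_t$, each $a$ pays for one application of the second rule, so every goal terminates. Under $\omega_!$, the goal $a, c(0)$ makes $b$ persistent, and the counter runs forever.

Call a program *token-terminating* if it terminates under $\omega_t$ on every goal. Two questions arise. For which classes of token-terminating programs does $\omega_!$ terminate? And could a better complete model, perhaps with histories, loop acceleration or symbolic states, terminate on further classes?

We answer both questions for all classes that are defined by a skeleton, that is, without reference to arguments, guards or multiplicities in bodies. The setting is range-restricted CHR over finite terms with equality. We identify two patterns of recursion and prove the following.

- If a skeleton has neither pattern, every token-terminating program conforming to it terminates under $\omega_!$.
- If it has one of them, some token-terminating program conforming to it has no sound, complete and terminating execution model. This includes models designed for that program alone.

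Hence no complete model improves on $\omega_!$ for an entire skeleton class, although it may do so for individual programs.

The first pattern is that of Example 1.1. The second is less apparent. It can occur when all rules are propagation rules or single-headed simplification rules. Our programs for it terminate under $\omega_t$ because a supply of copies that is at most doubly exponential falls behind a triply exponential demand.

Section 2 fixes the semantics and the notion of an execution model. Section 3 states the dichotomy, whose two halves are proved in Sections 4 and 5. Section 6 examines the assumptions and earlier work, and Section 7 concludes.

## 2 Preliminaries

### 2.1 The Syntax of CHR

Terms are finite terms over a signature that contains a constant $0$ and a unary symbol $s$. We identify $n\in\mathbb N$ with the numeral $s^n(0)$. The built-in constraints are $\top$, $\bot$ and syntactic equations. A rule has the form
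$$H_1 \setminus H_2 \Leftrightarrow G \mid B_c, B_b ,$$
with guard $G$, CHR constraints $B_c$ and built-in constraints $B_b$. By its *body* we mean $B_c$. The positions of $H_1$ are its *kept heads* and those of $H_2$ its *removed heads*. There is at least one head. A *propagation rule* has no removed head.

All programs are finite and *range-restricted*: every variable of a rule occurs in a head. An *instance* of a rule is obtained by a substitution that makes its guard true. It is determined by the rule and the constraints at its heads. A *goal* is a finite multiset of CHR constraints, all of whose variables are global. We write $N\cdot A$ for $N$ copies of a set or multiset $A$.

### 2.2 The Operational Semantics $\omega_e$, $\omega_t$ and $\omega_!$

We keep states in solved form. After each rule application, the most general unifier of $B_b$ is applied to the state. If there is none, the state is failed and the derivation ends. An instance is *silent* if $B_b$ is already true. A step that is neither silent nor failing eliminates a variable, and no step introduces one. Thus every infinite derivation is eventually silent.

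Under $\omega_e$, a state is a multiset of CHR constraints. An instance is applied to distinct occurrences of its head constraints. It deletes those at removed heads and adds its body.

The semantics $\omega_t$ is the same, except that no rule may be applied twice to the same sequence of occurrences. (Duck et al. also allow the processing of goal and body constraints to be delayed. This does not affect our dichotomy: Section 4 needs no delays, and the programs of Section 5 contain no built-ins.)

Under $\omega_!$, a state $\langle\mathbb L;\mathbb P\rangle$ consists of a multiset $\mathbb L$ of *linear* constraints and a set $\mathbb P$ of *persistent* constraints. Initially, $\mathbb L$ is the goal and $\mathbb P$ is empty. Each head of an instance is matched either with an occurrence of its own in $\mathbb L$ or with an element of $\mathbb P$, which several heads may share. There are two kinds of steps.

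- In a **linear step**, some removed head is matched in $\mathbb L$. The linear occurrences at removed heads are deleted, and the body is added to $\mathbb L$.
- In a **persistent step**, no removed head is matched in $\mathbb L$. Nothing is deleted, and the body is added to $\mathbb P$.

A step is allowed only if it changes the state.

We use Theorems 1 and 2 of Betz et al. (2010a). The first says that if $\omega_!$ reaches $\langle\mathbb L;\mathbb P\rangle$ from a goal, then for every $N$, $\omega_e$ reaches a state containing $\mathbb L\uplus N\cdot\mathbb P$. The second says that every state reached by $\omega_e$ consists of $\mathbb L$ and copies of elements of $\mathbb P$, for some $\langle\mathbb L;\mathbb P\rangle$ reached by $\omega_!$. In both cases the built-in stores agree.

### 2.3 Execution Models

To make the lower bound strong, we ask very little of an execution model.

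**Definition 2.1 (Execution Model).** An *execution model* for a program $\mathcal P$ consists of a set of finitely represented configurations and three algorithms. The first maps each ground goal to an initial configuration. The second computes the finite set of successors of a configuration. The third decides whether a configuration *exhibits* a given ground CHR constraint.

The model is *sound and complete* if, for every ground goal, the constraints exhibited by reachable configurations are exactly those occurring in non-failed states reachable under $\omega_e$. It is *terminating* if no initial configuration starts an infinite sequence of successors.

By the two theorems just quoted, $\omega_!$ is a sound and complete execution model for every program. A non-failed state exhibits the constraints in its two stores.

**Lemma 1.** *If $\mathcal P$ has a sound, complete and terminating execution model, it is decidable whether $\omega_e$ leads from a given ground goal to a non-failed state containing a given ground constraint.*

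*Proof.* By König's lemma, the tree of configurations is finite. Search it. ∎

## 3 Skeletons and Critical Loops

Our criterion rests on three observations.

1. A persistent constraint is inexhaustible, whereas $\omega_t$ has finitely many copies of it. Both can sustain any number of uses at kept heads.
2. If a constraint can be removed in several ways, $\omega_t$ must divide its copies among them. A long sequence of such divisions exhausts the copies.
3. A propagation rule with several heads turns $n$ copies of its head constraints into about $n^2$ or more copies of its body. This compensates for any bounded number of divisions.

### 3.1 Definition

**Definition 3.1 (Skeleton).** A *schema* consists of kept and removed heads, at least one in total, each labelled with a constraint symbol, and of a set of symbols called its body. A *skeleton* $\mathcal K$ is a finite set of schemata.

A program *conforms* to $\mathcal K$ if each of its rules can be assigned a schema that has the same symbols at its kept and removed heads and whose body contains all symbols of the rule's body. Arities are unrestricted, and a schema may be assigned to any number of rules.

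We write schemata like rules without arguments. Erasing the arguments and built-ins of a program gives a skeleton to which it conforms.

**Definition 3.2 (Propagated Symbols).** The set $\Pi$ of *propagated* symbols of $\mathcal K$ is the least set that includes the body of each schema whose removed heads all have symbols in $\Pi$.

In particular, $\Pi$ includes the bodies of all propagation schemata. By induction, every persistent constraint derived from a goal has its symbol in $\Pi$.

**Definition 3.3 (Loop).** Write $\rho\to\rho'$ if a symbol in the body of $\rho$ labels a head of $\rho'$. Let $R\subseteq\mathcal K$. A symbol, and any head labelled with it, is *internal* to $R$ if the symbol is in the body of a schema of $R$. A nonempty set $R$ is a *loop* if

- **(L1)** for all $\rho,\rho'\in R$ there is a nonempty $\to$-path from $\rho$ to $\rho'$ within $R$, and
- **(L2)** every removed head of a schema of $R$ is internal or has its symbol in $\Pi$.

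**Definition 3.4 (Relay).** A *move* is a schema with exactly one removed head, called its *main head*. A *copy* is a propagation schema with only one head, also called its main head. Moves and copies are *relays*. Write $\rho\leadsto\rho'$ if $\rho'$ is a relay and the symbol of its main head is in the body of $\rho$.

**Definition 3.5 (Critical Loop).** A loop $R$ is *critical* if it satisfies one of the following conditions.

- **(C1)** A schema of $R$ has distinct heads $x$ and $y$ such that $x$ is internal, and $y$ is removed and has its symbol in $\Pi$.
- **(C2)** A schema of $R$ has distinct internal heads $x$ and $y$. Moreover, $R$ contains a propagation schema $\pi$ and a move $\mu$ with $\pi\leadsto^+\mu\leadsto^+\mu$ along paths within $R$.

A skeleton without a critical loop is *safe*.

**Example 3.1.** In the skeleton of Example 1.1, the second schema forms a loop satisfying (C1). The skeleton
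$$p,p\Longrightarrow p\qquad\quad p\Longrightarrow q\qquad\quad q\Leftrightarrow p$$
is a loop satisfying (C2). It becomes safe when its second schema is replaced by $p,d\Longrightarrow q$, which is not a relay.

### 3.2 The Dichotomy

Our main theorem says that safety characterizes both what $\omega_!$ achieves and what any execution model can achieve.

**Theorem 1 (Dichotomy).** *For range-restricted programs over finite terms with equality, the following properties of a skeleton $\mathcal K$ are equivalent.*

1. *Every token-terminating program conforming to $\mathcal K$ terminates under $\omega_!$ on every goal.*
2. *Every token-terminating program conforming to $\mathcal K$ has a sound, complete and terminating execution model.*
3. *$\mathcal K$ is safe.*

*Safety is decidable in polynomial time.*

*Proof.* Property 1 implies property 2 because $\omega_!$ is sound and complete. Theorem 2 below shows that 3 implies 1, and Theorem 3 shows that 2 implies 3.

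To decide safety, compute $\Pi$ and maintain a family of disjoint sets of schemata, initially $\{\mathcal K\}$. Split each member into its strongly connected components. Delete every schema that lies on no cycle of its member or violates (L2) there. Repeat until nothing changes, which takes polynomial time.

Every loop stays inside one member, and the final nonempty members are loops. A loop that includes a critical loop is critical. So it suffices to test (C1) and (C2) on the final members, by graph search. ∎

The next two corollaries are special cases in the same setting.

**Corollary 1.** *Suppose that no schema on a $\to$-cycle of $\mathcal K$ removes a propagated symbol. Then every token-terminating program conforming to $\mathcal K$ terminates under $\omega_!$.*

*Proof.* Condition (C1) is excluded directly. All bodies along a $\leadsto$-path from a propagation schema lie in $\Pi$, so the move in (C2) would also remove a propagated symbol. ∎

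The *shape* of a rule is the pair $(k,r)$ of its numbers of kept and removed heads. In terms of shapes, any two of propagation, removal and multiple heads are harmless, while all three together defeat every execution model.

**Corollary 2 (Rule Shapes).** *Let $S$ be a set of shapes. If $S$ contains a shape with $r=0$, one with $r>0$ and one with $k+r>1$, then some token-terminating program with shapes in $S$ has no sound, complete and terminating execution model. Otherwise, all token-terminating programs with shapes in $S$ terminate under $\omega_!$.*

*Proof.* Each of (C1) and (C2) requires all three features, since $\Pi$ is empty without propagation. This proves the second claim.

For the first, take schemata of the given shapes over one symbol $p$, all with body $\{p\}$. They form a loop, and $\Pi=\{p\}$. If a removing schema has two or more heads, (C1) holds. Otherwise there are a move $p\Leftrightarrow p$ and a propagation schema with two or more heads, so (C2) holds. ∎

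## 4 Transfer of Termination

To prove the positive half, we turn an infinite derivation under $\omega_!$ into an infinite derivation under $\omega_t$ from a different goal.

**Theorem 2 (Transfer).** *A token-terminating program that conforms to a safe skeleton terminates under $\omega_!$ on every goal.*

Suppose that $\mathcal P$ is token-terminating, conforms to a safe skeleton $\mathcal K$, and has an infinite $\omega_!$-derivation from a goal. Fix a schema for each rule. We first confine the derivation to a loop.

**Lemma 2 (Localization).** *There are a loop $R$ and an infinite $\omega_!$-derivation $\delta$, possibly starting with persistent constraints, such that all steps of $\delta$ are silent and have schemata in $R$, and all its persistent constraints have symbols in $\Pi$.*

*Proof.* Drop a prefix of the given derivation so that all steps are silent and every schema still used is used infinitely often. Among these schemata, choose a strongly connected component $R$ with no incoming edge from the others. Call a constraint *relevant* if its symbol labels a head in $R$. Steps outside $R$ create no relevant constraints. Delete these steps.

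By induction, two facts hold at each remaining step. The new linear store contains all relevant occurrences of the old one. The new persistent store is a subset of the old one and has the same relevant elements. So the step can use the same matching as before.

The step also still changes the state. For a linear step, this depends only on what is deleted and added. A persistent step adds a constraint that was absent even from the old store. We thus obtain an infinite derivation $\delta$.

A removed head with a symbol outside $\Pi$ is always matched linearly. Constraints with that symbol are therefore deleted, and hence created, infinitely often in $\delta$. This gives (L2).

Condition (L1) could fail only if $R$ were a single schema without an internal head. Then $\delta$ would create no relevant constraints. It would have finitely many linear steps and use finitely many instances. As each instance gives at most one persistent step, $\delta$ would be finite. ∎

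From now on, "internal" refers to $R$. The failure of (C1) has the following consequence.

> **(S)** Every removed head in $R$ is internal. If a schema of $R$ has a removed head with a symbol in $\Pi$, it is a move, and that head is its only internal head.

To see this, let $y$ be a removed head with a symbol in $\Pi$. No other head of its schema is internal, since (C1) fails. By (L1), $y$ is then internal. A second removed head would have its symbol in $\Pi$ by (L2), and together with $y$ it would satisfy (C1). Removed heads with symbols outside $\Pi$ are internal by (L2).

Let $X$ be the set of constraints with non-internal symbols in the first state of $\delta$. No step of $\delta$ creates or deletes such constraints. Let $h$ be the largest number of heads in $\mathcal K$.

A *unary instance on $a$* is a silent instance, with schema in $R$, that has exactly one internal head, has the constraint $a$ there, and has elements of $X$ at all other heads. These other heads are kept, by (S). There are at most $\beta=|\mathcal P|\,(|X|+1)^h$ unary instances on any constraint. For each unary instance on $a$, draw an edge from $a$ to every constraint in its body.

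**Lemma 3.** *This graph has no infinite path.*

*Proof.* Given a path $a_0,a_1,\dots$, run $\omega_t$ on the goal $\{a_0\}\uplus h\cdot X$. Apply the instances of the path in turn, each to the occurrence created by its predecessor. That occurrence is new, so the token store never interferes. This contradicts token-termination. ∎

By König's lemma, each constraint reaches finitely many others. It also has a finite *height*, the greatest length of a path starting from it.

Call a unary instance a *relay instance* if its schema is a relay. Its internal head is then its main head. Let $\mathrm{cl}(A)$ consist of $A$ and everything reachable from $A$ along edges of relay instances. Let $\mathrm{depth}(a)$ be the greatest number of edges of moves on a path of such edges from $a$.

The next lemma says that the number of copies needed to produce $\mathrm{cl}(a)$ depends on the depth of $a$ and not on its height. An occurrence is *fresh* if no rule has been applied to it.

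**Lemma 4 (Development).** *Let $M\ge1$ and $d\ge\mathrm{depth}(a)$. Suppose an $\omega_t$-state contains $h\cdot X$ and $M(\beta+1)^d$ further fresh occurrences of $a$. Relay instances can be applied to these occurrences and their descendants so that $M$ occurrences of every element of $\mathrm{cl}(a)$ remain among them. Nothing else is deleted.*

*Proof.* We use induction on the height of $a$ and ignore instances with an empty body. Put $n=M(\beta+1)^d$.

First apply each copy instance on $a$ to all $n$ occurrences. This gives $n$ fresh occurrences of each of its body constraints, whose depth is at most $d$.

If there are move instances on $a$, then $d\ge1$. Apply each of them to its own share of $n/(\beta+1)$ occurrences. This gives $M(\beta+1)^{d-1}$ fresh occurrences of each of its body constraints, whose depth is at most $d-1$.

At least $M$ occurrences of $a$ remain. Now apply the induction hypothesis to each new batch. ∎

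*Proof of Theorem 2.* Since (C2) fails for $R$, one of two cases holds.

**Case 1: no schema of $R$ has two internal heads.** Every step of $\delta$ then applies a unary instance. So all constraints in $\delta$ are reachable in the graph from those of its first state. There are finitely many of them, and hence finitely many persistent steps.

A linear step replaces one linear constraint by at most $w$ constraints of smaller height, where $w$ bounds the size of bodies. It therefore decreases $\sum_{a\in\mathbb L}(w+1)^{\mathrm{height}(a)}$. Persistent steps leave this sum unchanged. Thus $\delta$ is finite, a contradiction.

**Case 2: no $\leadsto$-path in $R$ from a propagation schema contains the same move twice.** Put $k=|\mathcal K|$. Every body constraint of a propagation instance with schema in $R$ then has depth at most $k$. Set
$$M=h+(\beta+1)^k,\qquad N=M(\beta+1)^k ,$$
so that $h\le M\le N\le M(M-1)$.

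We follow $\delta$ with an $\omega_t$-derivation. When $\delta$ is in state $\langle\mathbb L;\mathbb P\rangle$, we maintain a finite set $Q=\mathrm{cl}(Q)\supseteq\mathbb P\cup X$ such that

- **(i)** the $\omega_t$-state contains $N\cdot\mathbb L\uplus M\cdot Q$, and
- **(ii)** every propagation instance applied so far under $\omega_t$ has its body in $Q$.

Initially, $Q=\mathrm{cl}(\mathbb P\cup X)$ and the goal is $N\cdot\mathbb L\uplus M\cdot Q$. Consider the next step of $\delta$.

*A linear step.* By (S), either it has only one removed head, or none of its removed heads has a symbol in $\Pi$. In both cases, all removed heads are matched linearly. Apply the instance once to each of the $N$ copies of $\mathbb L$. Heads matched in $\mathbb P$ are kept, and $M\cdot Q$ provides distinct occurrences for them because $M\ge h$.

*A persistent step whose body lies in $Q$.* Do nothing.

*Any other persistent step.* If it had a removed head, it would by (S) apply a relay instance on an element of $\mathbb P$, and its body would lie in $Q$. The same holds for a single-headed propagation rule matched in $\mathbb P$. So the step applies a propagation instance that has either one head, matched linearly, or at least two heads.

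In the first case, (i) provides $N$ occurrences of the head constraint. In the second, each head constraint has at least $M\ge h$ occurrences, which gives at least $M(M-1)\ge N$ sequences of distinct occurrences. By (ii), the instance has never been applied, so the token store blocks none of these choices.

Apply the instance $N$ times. This gives $N$ fresh occurrences of each body constraint. Develop them by Lemma 4 with $d=k$, and add the closure of the body to $Q$. Both (i) and (ii) are preserved.

Each step for which we do nothing adds an element of the finite set $Q$ to $\mathbb P$. So there are never infinitely many such steps in a row. The $\omega_t$-derivation is therefore infinite, a contradiction. ∎

## 5 Programs without a Complete and Terminating Model

We now show that every critical loop can run a counter machine for an unlimited time under $\omega_e$, while coming to a stop on every goal under $\omega_t$.

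**Theorem 3 (Lower Bound).** *If $\mathcal K$ has a critical loop, some range-restricted, token-terminating program conforming to $\mathcal K$ has no sound, complete and terminating execution model. The program has no guards or built-ins, and its only function symbols are $0$ and $s$.*

### 5.1 A Generator

Condition (C2) requires a device that consumes copies quickly. Consider the following rewrite clauses on quadruples of numerals:
$$\begin{array}{lcl}
(D,E,s(A),B)&\mapsto&(D,E,A,s(s(B)))\\
(D,s(E),0,B)&\mapsto&(D,E,B,0)\\
(D,s(E),0,B)&\mapsto&(D,E,B,1)\\
(s(D),0,0,B)&\mapsto&(D,B,0,1)
\end{array}$$
Let $t(i)=2^{2^{2^i}}$ and $I_i=\{j : t(i)\le j<t(i+1)\}$. The *blocks* $I_i$ partition the numbers $j\ge4$. We have $|I_i|\ge t(i)$, and every element of $I_i$ exceeds $i$.

**Lemma 5.** *The clauses terminate on every quadruple. They lead from $(3,0,0,i)$ to $(0,0,0,j)$ if and only if $j\in I_i$.*

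*Proof.* Each clause decreases the first three components lexicographically. The first three clauses take $(d,e+1,0,b)$ to $(d,e,0,2b)$ or to $(d,e,0,2b+1)$. Hence $(d+1,0,0,b)$ leads to $(d,0,0,b')$ exactly when $2^b\le b'<2^{b+1}$. Apply this three times. ∎

**Example 5.1.** Read the clauses as single-headed simplification rules for a constraint $g$, and add
$$g(0,0,0,J)\Leftrightarrow r(J)\qquad\qquad c(J),r(J)\Longrightarrow c(s(J)),\ g(3,0,0,J).$$
From $c(0),r(0),\dots,r(3)$, the semantics $\omega_e$ derives every $c(j)$, because it can produce $g(3,0,0,i)$ again for each $j\in I_i$. Under $\omega_t$, each copy of $g(3,0,0,i)$ yields only one $r(j)$, and for large $i$ there are too few copies to cross $I_i$. The construction below carries this idea into an arbitrary loop satisfying (C2).

### 5.2 The Construction

Fix a two-counter machine for which halting from a given configuration is undecidable (Minsky 1967). Its configurations are triples of numerals. Its instructions are pairs of patterns $\bar z\mapsto\bar z'$, such as $(q,U,V)\mapsto(q',s(U),V)$, $(q,s(U),V)\mapsto(q',U,V)$ or $(q,0,V)\mapsto(q',0,V)$. Its halting state is $q_f$.

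**Channels.** We use auxiliary symbols called *channels*. Each has at most four arguments and a *sort*, which is a symbol of $\mathcal K$. If the $n$-th channel $u$ has sort $p$, then $u(\bar t)$ abbreviates the five-place constraint $p(n,\bar t,0,\dots,0)$.

For each symbol $p$ we have channels $\mathit{idle}_p$, $\mathit{fuel}_p$ and $\mathit{stock}_p$ of sort $p$. The *default* for a head with symbol $p$ is

- $\mathit{idle}_p$ if the head is kept,
- $\mathit{fuel}_p$ if it is removed and $p\in\Pi$,
- $\mathit{stock}_p(J)$ if it is removed and $p\notin\Pi$.

The notation $\rho:\ a\ \triangleright\ B$ denotes the rule with schema $\rho$ and body $B$ that has $a$ at a designated head and defaults at all others. The schema dictates which heads are kept and which are removed.

**Fuel rules.** By Definition 3.2, we can enumerate $\Pi$ so that each $p$ is in the body of a schema whose removed heads carry earlier symbols. For each $p$, add a rule with that schema, defaults at all heads, and body $\mathit{fuel}_p$.

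**Ring rules.** Let $R$ be a critical loop. Fix one of the conditions (C1) and (C2) that it satisfies, and let $\tau_0$ be the schema with the heads $x$ and $y$. By (L1) there is a closed walk
$$\tau_0\to\tau_1\to\dots\to\tau_{m-1}\to\tau_0$$
in $R$ that visits every schema of $R$ and whose last edge enters $\tau_0$ at $x$.

For each position $i$, designate the head at which the walk enters $\tau_i$, and take a new channel $u_i$ of its sort. Write $u_m(J,\bar Z)$ for $u_0(s(J),\bar Z)$. Let $\mathit{halt}$ be a new channel whose sort is in the body of $\tau_0$. Let $S_i$ consist of $C$ copies of $\mathit{stock}_p(s(J))$ for each $p\notin\Pi$ in the body of $\tau_i$, where $C$ is fixed below. Add the rules
$$\begin{array}{llll}
(\mathrm{R1})&\tau_0:& u_0(J,\bar z)\ \triangleright\ u_1(J,\bar z'),S_0&\text{for each instruction }\bar z\mapsto\bar z',\\
(\mathrm{R2})&\tau_0:& u_0(J,q_f,U,V)\ \triangleright\ \mathit{halt},\\
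(\mathrm{R3})&\tau_i:& u_i(J,\bar Z)\ \triangleright\ u_{i+1}(J,\bar Z),S_i&\text{for }0<i<m.
\end{array}$$
In case (C1), these are all the rules, and we put $\ell=0$. Note that (R1) and (R2) then consume fuel at $y$.

**Clock rules.** In case (C2), the path $\pi\leadsto^+\mu\leadsto^+\mu$ gives relays
$$\pi\leadsto\kappa_1\leadsto\dots\leadsto\kappa_b$$
such that $\kappa_b$ is a move and $\kappa_b\leadsto\kappa_a$ for some $a\le b$. Designate their main heads, and take new channels $g_1,\dots,g_b$ of the corresponding sorts.

By (L1) there is also a path $\kappa_b\to\eta_1\to\dots\to\eta_\ell\to\tau_0$ in $R$, with $\ell\ge0$, that enters $\tau_0$ at $y$. Designate the heads at which it enters the $\eta_i$. Take new channels $w_1,\dots,w_\ell$ of their sorts, and $w_{\ell+1}$ of the sort of $y$. Add the rules
$$\begin{array}{llll}
(\mathrm{G1})&\kappa_i:& g_i(\bar Z)\ \triangleright\ g_{i+1}(\bar Z)&\text{for }1\le i<b,\\
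(\mathrm{G2})&\kappa_b:& g_b(\bar v)\ \triangleright\ g_a(\bar v')&\text{for each generator clause }\bar v\mapsto\bar v',\\
(\mathrm{G3})&\kappa_b:& g_b(0,0,0,J)\ \triangleright\ w_1(J),\\
(\mathrm{W})&\eta_i:& w_i(J)\ \triangleright\ w_{i+1}(J)&\text{for }1\le i\le\ell.
\end{array}$$
Two changes connect the clock to the ring. In (R1) and (R2), put $w_{\ell+1}(J)$ at the head $y$ in place of the default. Then choose a position $e$ with $\tau_e=\pi$, and add the *seed* $g_1(3,0,0,J)$ to the body of each rule (R1) or (R3) for that position.

In both cases, let $h$ be the largest number of heads in $\mathcal K$ and set $C=h(m+\ell)$. The resulting program $\mathcal P$ is range-restricted. By the choice of sorts, it conforms to $\mathcal K$. We call the value of $J$ the *round* of a constraint or rule application.

### 5.3 Behavior under $\omega_e$ and $\omega_t$

For a machine configuration $\bar z$, let the goal $G_{\bar z}$ consist of $u_0(0,\bar z)$, $h$ copies of each $\mathit{idle}_p$ and $C$ copies of each $\mathit{stock}_p(0)$. In case (C2), add $w_1(0),\dots,w_1(3)$.

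**Lemma 6 (Simulation).** *Under $\omega_e$, the constraint $\mathit{halt}$ is derivable from $G_{\bar z}$ if and only if the machine halts from $\bar z$.*

*Proof.* Every derivable $u_i$-constraint carries a configuration reachable from $\bar z$. This proves "only if".

For the converse, we simulate one machine step per round. Idle constraints are never removed, so the fuel rules can supply any amount of fuel at any time. At the start of round $j$, the state contains $u_0(j,\bar z_j)$, where $\bar z_j$ is the current machine configuration. It also contains $C$ copies of $\mathit{stock}_p(j)$ for every internal $p\notin\Pi$.

In case (C2), we first obtain $w_1(j)$. For $j<4$, it is in the goal. Otherwise $j\in I_i$ for some $i<j$, and we repeat the instance applied at position $e$ in round $i$. Its head constraints are still present: apart from idle constraints, their channels occur only in heads of rules for position $e$, which are propagation rules. This gives a new seed $g_1(3,0,0,i)$. By Lemma 5, rules (G1)–(G3) can turn the seed into $w_1(j)$. They need only idle constraints in addition, because their schemata are relays. The rules (W) then produce $w_{\ell+1}(j)$.

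In both cases, we now apply (R2) if $\bar z_j$ is halting. Otherwise we apply (R1) and then the rules (R3) in order. By (L2), the round needs stock only for internal symbols, and it needs at most $C$ such constraints. Since the ring visits every schema of $R$, it produces the stock for round $j+1$. ∎

**Lemma 7 (Termination).** *The program $\mathcal P$ is token-terminating.*

*Proof.* Fix an $\omega_t$-derivation from any goal. Replace every argument by the number of its leading symbols $s$. This operation commutes with $0$ and $s$, so it maps instances to instances. We may therefore assume that all arguments are numerals. We count the occurrences that ever appear in the derivation.

*Fuel.* No rule creates idle constraints. Each fuel rule uses only idle constraints and fuel for earlier symbols, and it is applied at most once to each sequence of occurrences. By induction along the enumeration of $\Pi$, only finitely many fuel constraints appear.

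*Generator chains.* Each occurrence of a $g_i$-constraint takes part in at most one application. If $\kappa_i$ is a move, that application removes it. If $\kappa_i$ is a copy, then $i<b$, so only one rule has $g_i$ in a head, and that rule is single-headed.

Thus each seed, and each $g_i$-constraint of the goal, starts a single chain of applications. By Lemma 5, this chain is finite and yields at most one $w_1$-constraint. For a seed created in round $i$, that constraint has its round in $I_i$.

*Growth.* Call an occurrence *basic* if it belongs to the goal, is fuel, or is the $w_1$-constraint of a chain starting in the goal. There are finitely many basic occurrences.

Group the applications of ring rules and of (W) into *stages*. Order the stages by round, and within a round by the positions $\eta_1,\dots,\eta_\ell,\tau_0,\dots,\tau_{m-1}$. Credit each such application with its body and with the $w_1$-constraint, if any, that descends from its seed. By inspection of the rules, each occurrence used in a stage is basic or is credited to an earlier stage.

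Let $n_\nu$ be the number of occurrences that are basic or credited to the first $\nu$ stages. Each rule is applied at most once per sequence of occurrences, so
$$n_{\nu+1}\le n_\nu+\gamma\,n_\nu^{\,h}$$
for a constant $\gamma$ depending only on $\mathcal P$. With $n=\max(n_0,\gamma+1)$, induction gives
$$n_\nu\le n^{(h+1)^\nu}.\tag{1}$$
In particular, every stage is finite.

*A missing round.* We claim that there is a round $j$, larger than all numerals in the goal, in which neither (R1) nor (R2) is applied. In case (C1), this holds because these rules consume fuel.

In case (C2), a $w_1$-constraint with its round in $I_i$ is basic or is credited to round $i$. By (1), there are at most
$$n^{(h+1)^{(i+1)(m+\ell)}}$$
such constraints. This bound is doubly exponential in $i$, whereas $|I_i|\ge2^{2^{2^i}}$. So for every sufficiently large $i$ there is a $j\in I_i$ such that $w_1(j)$ never appears. Choose $i$ so large that $j$ exceeds all numerals in the goal. Then $w_{\ell+1}(j)$ never appears either, which proves the claim.

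It follows that $u_1(j,\dots)$ never appears. By induction along the ring, no ring rule is applied in round $j$ or later. Since stages are finite, there are finitely many applications of ring rules. Hence there are finitely many seeds, generator steps and $w_1$-constraints. The rules (W) are therefore applied in only finitely many rounds, and thus finitely often. So the derivation is finite. ∎

*Proof of Theorem 3.* By Lemma 7, $\mathcal P$ is token-terminating. It has no built-ins, so none of its derivations fails. If it had a sound, complete and terminating execution model, Lemmas 1 and 6 would decide halting for the machine. ∎

## 6 Discussion

### 6.1 The Role of the Assumptions

**All goals.** Theorem 2 needs termination under $\omega_t$ on every goal. The rules $a\Longrightarrow b$ and $b,b\Longrightarrow c(0)$ and $c(X)\Longrightarrow c(s(X))$ have a safe skeleton. Yet the goal $a$ terminates under $\omega_t$ and diverges under $\omega_!$.

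**Function symbols.** Theorem 3 needs a function symbol of positive arity. Without one, the non-failing instances of a range-restricted program over a ground goal form a finite Petri net. The coverability tree of Karp and Miller (1969) is then a sound, complete and terminating model in the sense of Definition 2.1.

**The constraint theory.** Theorem 2 uses the fact that the built-in store eventually stops changing. With arithmetic, even single-headed programs escape the criterion.

**Example 6.1.** Over the natural numbers with $\le$, take the following rules, with one copy of the fourth for each machine instruction:
$$\begin{array}{rcl}
\mathit{go}(X)&\Longrightarrow& c(X,0)\\
c(X,J)&\Leftrightarrow& J\le X\mid c(X,s(J))\\
c(X,J)&\Leftrightarrow& J\le X\\
u(X,J,\bar z)&\Leftrightarrow& J\le X\mid u(X,s(J),\bar z')\\
u(X,J,q_f,U,V)&\Leftrightarrow& \mathit{halt}
\end{array}$$
Under $\omega_t$, the first, third and fifth rules are applied finitely often. Afterwards, any solution of the built-in store bounds all counters $J$. So the program is token-terminating.

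Under $\omega_e$, fresh copies of $c(X,0)$ raise the lower bound on $X$ without limit. Hence $\mathit{go}(X),u(X,0,\bar z)$ derives $\mathit{halt}$ exactly when the machine halts from $\bar z$. The argument of Lemma 1 excludes every terminating model that is sound and complete for these non-ground goals.

### 6.2 Related Work

The closest work is that of Betz et al. (2010a, Sect. 5.1), who state that $\omega_!$ and $\omega_t$ have incomparable termination behavior. Their technical report (Betz et al. 2010b) gives a program that terminates with a token store and diverges under $\omega_!$. To our recollection it is of the kind shown in Example 1.1, and we claim no originality for that mechanism. Such an example concerns one semantics and one program. Theorem 1 covers all execution models and all skeletons. We know of no earlier form of condition (C2) or of the transfer theorem.

Haemmerlé (2011) proves a logical completeness result for pure propagation programs by taking several copies of the goal and of every rule body. Section 4 shares the idea of replicating the goal. In our setting, however, the program must stay unchanged, a token store is in force, and copies can be consumed. The proof therefore has to recover copies through multi-headed propagation.

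Haemmerlé's hybrid semantics and the linear logical algorithms of Simmons and Pfenning (2008) divide symbols statically into linear and persistent ones. Programs in which propagation adds only symbols that are never removed fall under Corollary 1.

Gabbrielli et al. (2010) decide the existence of infinite abstract derivations for range-restricted programs without function symbols. Termination under token-based semantics is studied, for instance, by Pilozzi and De Schreye (2009). In our setting, Theorem 2 makes any proof of token-termination a proof of termination under $\omega_!$, provided the skeleton is safe. The refinement procedure in Theorem 1 follows the computation of maximal end components of Markov decision processes (de Alfaro 1997).

## 7 Conclusion and Future Work

For range-restricted CHR over finite terms with equality, we have determined the skeleton classes on which completeness can be had without losing the termination that token stores provide on all goals. They are exactly the safe ones, and $\omega_!$ already succeeds on each of them. Every other class contains a token-terminating program on which no sound and complete execution model terminates.

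Two refinements remain open. One is to classify skeletons that also bound the multiplicity of each symbol in a body. The other is to find the corresponding criterion for constraint theories in which the built-in store can be strengthened forever. Example 6.1 shows that for arithmetic it must differ from ours.

## References

Abdennadher, S. 1997. Operational semantics and confluence of constraint propagation rules. In *CP 1997*. 252–266.

Betz, H., Raiser, F., and Frühwirth, T. 2010a. A complete and terminating execution model for Constraint Handling Rules. *Theory and Practice of Logic Programming* 10, 4–6, 597–610.

Betz, H., Raiser, F., and Frühwirth, T. 2010b. A complete and terminating execution model for Constraint Handling Rules. Tech. Rep. 01, Ulm University.

de Alfaro, L. 1997. Formal verification of probabilistic systems. Ph.D. thesis, Stanford University.

Duck, G. J., Stuckey, P. J., García de la Banda, M., and Holzbaur, C. 2004. The refined operational semantics of Constraint Handling Rules. In *ICLP 2004*. LNCS 3132, 90–104.

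Frühwirth, T. 2009. *Constraint Handling Rules*. Cambridge University Press.

Gabbrielli, M., Mauro, J., Meo, M. C., and Sneyers, J. 2010. Decidability properties for fragments of CHR. *Theory and Practice of Logic Programming* 10, 4–6. arXiv:1007.4476.

Haemmerlé, R. 2011. (Co-)Inductive semantics for Constraint Handling Rules. *Theory and Practice of Logic Programming* 11, 4–5, 593–609.

Karp, R. M. and Miller, R. E. 1969. Parallel program schemata. *Journal of Computer and System Sciences* 3, 2, 147–195.

Minsky, M. L. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Pilozzi, P. and De Schreye, D. 2009. Proving termination by invariance relations. In *ICLP 2009*. LNCS 5649, 499–503.

Raiser, F., Betz, H., and Frühwirth, T. 2009. Equivalence of CHR states revisited. In *6th International Workshop on Constraint Handling Rules*. 34–48.

Simmons, R. J. and Pfenning, F. 2008. Linear logical algorithms. In *ICALP 2008*. LNCS 5126, 336–347.
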